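# The Price of Dependence in top-$k$ Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers top-$k$ selection when each item's observations are i.i.d. but nothing is assumed about the dependence between items. Goldberger and Rudi (2026) proposed TEAk, a sampling rule that compares every item with one common threshold, and proved that for independent items it achieves at least half of the optimal exponential rate. We ask whether there is a problem that it solves exactly, and show that there is. Without independence, error probability $\delta$ requires $(H^\dagger+o(1))\log(1/\delta)$ samples, where $H^\dagger$ is the minimum that defines their threshold. TEAk attains this bound in expectation under every dependence structure. Independence is therefore worth a factor of at most two as $\delta\to0$. For Gaussian samples, we also prove that it is worth at most a universal constant factor at any fixed small $\delta$, whatever the pool size, the gaps, and $k$.

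## 1. Introduction

A decision maker who wants the best $k$ of $I$ items samples them adaptively and stops when the evidence is strong enough. The theory of this problem usually makes two independence assumptions, one across the observations of an item and one across items. The second can be hard to defend. Simulators may share random numbers in an undocumented order, and models may be scored on overlapping test cases. Each item's data then look valid on their own, and only their joint law is in doubt. We determine what it costs to drop the second assumption.

The question arises from the work of Goldberger and Rudi (2026), hereafter GR. Their rule TEAk minimizes an upper bound on the expected opportunity cost (EOC) that compares each item with a threshold $q$. Its guarantee passes through
$$
H^\dagger=\min_{q}\sum_{i=1}^I\frac1{d_i(\theta_i,q)},
$$
where $\theta_i$ is the mean of item $i$, $d_i$ is the Kullback–Leibler (KL) divergence, and $q$ ranges between the $k$th and $(k+1)$th largest means. They show that $1/H^\dagger$ is at most TEAk's posterior convergence rate and at least half of the optimal rate. In their analysis, $H^\dagger$ is an intermediate bound. However, their EOC bound is exactly the worst case over joint laws with the given marginal posteriors, by classical results of Lai and Robbins (1976) and Meilijson and Nádas (1979). This suggests asking whether $H^\dagger$ is the exact complexity of selection when the *observations* may be dependent across items.

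For independent items, the optimal expected sample size is $(T^*+o(1))\log(1/\delta)$, where $1/T^*$ is the value of a max–min problem (Garivier and Kaufmann 2016, Wang et al. 2021). The same value is the optimal posterior convergence rate (Russo 2020). At fixed $\delta$, further terms appear. Chen et al. (2017) and Simchowitz et al. (2017) give lower bounds for general $k$, and Aronow et al. (2026) determine the complexity for $k=1$ up to a constant factor; see also Yao et al. (2026).

Dependence across items has mainly been studied for common random numbers, where observations with the same index are correlated and different indices are independent (Nelson and Matejcik 1995, Kim and Nelson 2001, Saad et al. 2023). Arbitrary dependence between streams is a standard model in sequential multiple testing (Bartroff and Song 2014), and it is known that evidence should then be averaged rather than multiplied (Vovk and Wang 2021). In selection, confidence-interval methods such as KL-LUCB (Kaufmann and Kalyanakrishnan 2013) remain valid in this model because they rely on a union bound. Their sample size bounds involve threshold sums similar to $H^\dagger$, with Chernoff information and larger constants. We know of no matching lower bound, and of no procedure shown to be optimal in this model.

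**Our approach.** The usual lower bound changes the means and adds the items' log-likelihood ratios. We also change the joint law, which replaces the sum by a maximum. A common threshold then emerges as the solution of the resulting allocation problem. For the upper bound, we derive an integral formula for TEAk's index and control the whole run by quantities that each depend on one item's observations.

**Results and theoretical guarantees.** Theorems 1 and 2 show that the optimal sample size under arbitrary dependence is $(H^\dagger+o(1))\log(1/\delta)$ and that TEAk attains it. The lower bound applies even when the items happen to be independent. The upper bound covers Gaussian, Bernoulli, Poisson, and gamma samples and needs no forced exploration. It also allows ties away from the top-$k$ boundary, which the analysis of top two rules by Jourdan et al. (2022) excludes. Theorem 3 gives a nonasymptotic counterpart for Gaussian samples: the price of dependence is bounded by a universal constant, with no $\log I$ factor.

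We formulate the model in §2, give the lower bound in §3, analyze TEAk in §4, and treat fixed $\delta$ in §5. Section 6 concludes. Proofs are in the appendices.

## 2. Model and objective

Item $i$ has a stream of observations $Y_{i,1},Y_{i,2},\ldots$, which are i.i.d. from $P_i(\cdot\mid x_i)$ with unknown mean $x_i$.

**Assumption 1 (Exponential family).** Each $P_i$ is a regular one-parameter natural exponential family with mean space $\mathcal J$, an open interval, and density proportional to $\exp\{\eta_i(x)y-A_i(\eta_i(x))\}$ with respect to a base measure.

The divergence $d_i(x,y):=\mathrm{KL}(P_i(\cdot\mid x)\,\|\,P_i(\cdot\mid y))$ is then continuous, and it increases strictly as either argument moves away from the other.

A *coupling* at $\boldsymbol x\in\mathcal J^I$ is any joint law of the $I$ streams with these marginal laws. Let $\mathcal C(\boldsymbol x)$ be the set of couplings, and let $\mathbb P^\otimes_{\boldsymbol x}$ be the one with independent streams. Call $\boldsymbol x$ *admissible* if its set $S_k(\boldsymbol x)$ of $k$ largest coordinates is unique, where $1\le k<I$.

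A *procedure* reads one observation at a time, in order within each stream, and may use a random seed independent of the streams. It stops after $\tau$ observations, $N_i$ of them from item $i$, and returns a set $\widehat S$ of size $k$. An *error* is the event $\{\tau<\infty,\ \widehat S\ne S_k(\boldsymbol x)\}$.

**Definition 1.** A procedure is *$\delta$-correct* if, under $\mathbb P^\otimes_{\boldsymbol x}$ for every admissible $\boldsymbol x$, it stops almost surely and errs with probability at most $\delta$. It is *$\delta$-robust* if this holds under every coupling in $\mathcal C(\boldsymbol x)$.

Throughout, the true means satisfy $\theta_1\ge\cdots\ge\theta_k>\theta_{k+1}\ge\cdots\ge\theta_I$, and $L:=\log(1/\delta)$. Let $\operatorname{Alt}:=\bigcup_{i\le k<j}\{\boldsymbol x\in\mathcal J^I:x_j>x_i\}$, and define
$$
T^*:=\inf\Big\{\sum_iw_i:\ \boldsymbol w\in(0,\infty)^I,\ \sum_iw_id_i(\theta_i,x_i)\ge1\ \text{ for all }\boldsymbol x\in\operatorname{Alt}\Big\},\tag{1}
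$$
$$
H(q):=\sum_{i=1}^I\frac1{d_i(\theta_i,q)},\qquad H^\dagger:=\min_{\theta_{k+1}<q<\theta_k}H(q).\tag{2}
$$
In GR's notation, $T^*=1/\Gamma^*(\boldsymbol\theta)$. Our objective is to minimize $\mathbb E[\tau]$ over $\delta$-robust procedures.

## 3. Lower bound via a change of coupling

We begin with a change-of-measure inequality in which the joint law is chosen adversarially.

**Lemma 1 (Change of coupling).** Let $\mathbb P\in\mathcal C(\boldsymbol\theta)$, $\boldsymbol x\in\mathcal J^I$, and $\lambda>1$, and fix integers $n_1,\ldots,n_I\ge1$. Let $\Lambda_i$ be the likelihood ratio of $\theta_i$ to $x_i$ on the first $n_i$ observations of item $i$. There is a coupling $\mathbb Q\in\mathcal C(\boldsymbol x)$ such that
$$
\mathbb P\big(E\cap\{\max_i\Lambda_i\le\lambda\}\big)\le\lambda\,\mathbb Q(E)
$$
for every event $E$ determined by these observations and the seed.

Under independence, the corresponding inequality has $\prod_i\Lambda_i$ in place of $\max_i\Lambda_i$. The coupling $\mathbb Q$ makes all items mislead on the same event. This leads us to replace the sum in the constraint of (1) by a maximum.

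**Lemma 2 (Threshold representation).**
$$
\min\Big\{\sum_iw_i:\ \boldsymbol w\in(0,\infty)^I,\ \max_iw_id_i(\theta_i,x_i)\ge1\ \text{ for all }\boldsymbol x\in\operatorname{Alt}\Big\}=H^\dagger.\tag{3}
$$
The minimum is attained by $w_i=1/d_i(\theta_i,q^\dagger)$, where $q^\dagger$ is any minimizer in (2).

Program (3) makes no reference to a threshold, yet its solution is proportional to GR's threshold allocation.

**Theorem 1 (Lower bound).** For each $\delta$, take a procedure that errs with probability at most $\delta$ under every coupling at every admissible mean vector, and take any $\mathbb P_\delta\in\mathcal C(\boldsymbol\theta)$. As $\delta\to0$, we have $\mathbb P_\delta(\tau\le hL)\to0$ for every $h<H^\dagger$. In particular,
$$
\liminf_{\delta\to0}\frac{\mathbb E_{\mathbb P_\delta}[\tau]}{\log(1/\delta)}\ge H^\dagger .
$$

The true coupling is arbitrary here, so favorable dependence does not help a robust procedure. The next result shows that much smaller classes of couplings force the same bound.

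**Proposition 1 (Weak dependence suffices).** Fix $\varepsilon\in(0,1)$ and let $\mathbb P_\delta=\mathbb P^\otimes_{\boldsymbol\theta}$. Theorem 1 still holds if the error bound is required only on one of the following classes:

(i) couplings of the form $(1-\varepsilon)\mathbb P^\otimes_{\boldsymbol x}+\varepsilon\mathbb Q$ with $\mathbb Q\in\mathcal C(\boldsymbol x)$;

(ii) for Gaussian samples, jointly Gaussian couplings in which any two distinct observations have correlation at most $\varepsilon$ in absolute value.

Part (i) says that guarding against a one percent chance of dependence already costs the full price. In part (ii), correlations of order $1/L$ between single observations add up to a large correlation between sample means.

## 4. Theoretical guarantees for TEAk

### 4.1. Sequential algorithm

Give the natural parameter of item $i$ the conjugate prior proportional to $\exp\{a_i\eta-b_iA_i(\eta)\}$, with $b_i>0$ and $a_i/b_i\in\mathcal J$. Posteriors are computed item by item, and the guarantees below are frequentist. After $n$ observations, write $\beta=b_i+n$. The posterior mean is $\mu_{i,n}=(a_i+\sum_{m\le n}Y_{i,m})/\beta$ (Diaconis and Ylvisaker 1979). Let $f_{i,n}(x)$ be the posterior density of the natural parameter at $\eta_i(x)$, with $f_{i,n}=0$ outside $\mathcal J$. Then
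$$
f_{i,n}(x)=f_{i,n}(\mu_{i,n})\,e^{-\beta d_i(\mu_{i,n},x)},\qquad x\in\mathcal J.\tag{4}
$$
We write $\mu_i$, $f_i$, and $N_i$ for the current values, and $\mu_{[1]}\ge\cdots\ge\mu_{[I]}$ for the ordered means.

We use TEAk with batch size one and GR's threshold $q^\dagger(t)$. That is, the current threshold $q$ minimizes $\sum_i1/d_i(\mu_i,q)$ over $(\mu_{[k+1]},\mu_{[k]})$, and equals $\mu_{[k]}$ if this interval is empty. TEAk samples an item with the largest index
$$
D_i:=\mathbb E[(q-\vartheta_i)^+]-\mathbb E\big[(q-\mu_i-c_i(\vartheta_i-\mu_i))^+\big],\qquad c_i=\sqrt{\beta/(\beta+1)},
$$
where $\vartheta_i$ is a posterior draw of the mean. The form of $c_i$ is from GR's Proposition 2(iii).

**Lemma 3 (Integral form of the index).**
$$
D_i=\frac1\beta\int_{c_i}^1f_i\Big(\mu_i+\frac{q-\mu_i}{u}\Big)\,du .
$$

TEAk has no stopping rule, so we add one based on the mixture confidence sequences of Robbins (1970):
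$$
\mathrm{CI}_i:=\{x\in\mathcal J:\ f_i(x)>(\delta/I)\,f_{i,0}(x)\}.
$$
This is a nonempty interval, because $f_i/f_{i,0}$ is log-concave in the natural parameter and is at least one somewhere.

> **Algorithm 1: TEAk with threshold stopping**
> 1. If some point has $k$ of the intervals $\mathrm{CI}_i$ strictly above it and the others strictly below it, return those $k$ items.
> 2. Otherwise compute $q$, sample an item in $\arg\max_iD_i$, and go to step 1.

As in GR, we assume that the threshold is unique. Their Remark 3 verifies this for the Gaussian, Bernoulli, Poisson, and gamma families.

**Assumption 2 (Unique threshold).** At every admissible mean vector, the minimizer $q^\dagger$ in (2) is unique.

### 4.2. The sample size of TEAk

**Theorem 2 (Optimality of TEAk).** Under Assumptions 1 and 2, Algorithm 1 is $\delta$-robust for every $\delta\in(0,1)$. For every $\xi>0$ there is a constant $C$, not depending on $\delta$, such that
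$$
\sup_{\mathbb P\in\mathcal C(\boldsymbol\theta)}\mathbb E_{\mathbb P}[\tau]\le(1+\xi)\,H^\dagger\log(1/\delta)+C .
$$

The main difficulty is that an underestimated item may be neglected while TEAk tries to separate two tied items. The neglected item's index falls below $u$ with probability roughly $u$, whereas the tied items' indices are $O(n^{-3/2})$ after $n$ samples. The delay therefore has a tail of order roughly $n^{-3/2}$, which is integrable. The exponent $3/2$ comes from GR's shrinking of the posterior. It also appears in an index of Ouhamma et al. (2021) for a known threshold.

**Corollary 1 (Price of dependence).**

(i) The optimal expected sample size of $\delta$-robust procedures is $(H^\dagger+o(1))L$, and $T^*<H^\dagger\le2T^*$.

(ii) Suppose a family of $\delta$-correct procedures has $\mathbb E^\otimes_{\boldsymbol\theta}[\tau]\le(T^*+o(1))L$. Then its worst-case error probability over either class in Proposition 1 is at least $\delta^{T^*/H^\dagger+o(1)}$.

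The inequality $H^\dagger\le2T^*$ is due to GR. Part (i) turns it into the statement that independence saves at most half of the samples. Part (ii) says that any procedure taking the full saving loses its error guarantee under weak dependence.

### 4.3. Numerical illustration

Consider unit-variance Gaussian samples. If $k=1$ and $m$ items trail the best by $g$, then (1) and (2) give
$$
T^*=2(1+m^{1/2})^2/g^2,\qquad H^\dagger=2(1+m^{1/3})^3/g^2 .
$$
The ratio $H^\dagger/T^*$ is $2$ at $m=1$, is $125/81$ at $m=64$, and tends to $1$ as $m\to\infty$. Both bounds in Corollary 1(i) are thus sharp. At $m=1$, a procedure that is optimal under independence can err with probability $\delta^{1/2+o(1)}$. On GR's instance with $I=20$, $k=5$, and spacing $0.5$, we have $H^\dagger\approx77$, against $T^*\approx41$.

## 5. Guarantees at a fixed error probability

When the pool is large, terms hidden in the constant of Theorem 2 can dominate. Dependence might then seem to cost a factor of $\log I$, since the number of misleading items no longer concentrates. We show that it does not.

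In this section, samples are Gaussian with unit variance. Let $\mathcal T_{\rm ind}(\boldsymbol\theta,\delta)$ be the infimum, over $\delta$-correct procedures, of $\mathbb E^\otimes[\tau]$ averaged over relabelings of $\boldsymbol\theta$. This is the usual instance-wise benchmark. Let $\mathcal T_{\rm dep}(\boldsymbol\theta,\delta)$ be the infimum, over $\delta$-robust procedures, of the supremum of $\mathbb E[\tau]$ over relabelings and couplings. In both cases, the procedure may be tuned to $\boldsymbol\theta$ but must be valid at every admissible mean vector.

**Theorem 3 (Uniform price of dependence).** There are universal constants $C$ and $\delta_0>0$ such that, for all $I$ and $k$, all admissible $\boldsymbol\theta\in[0,1/2]^I$, and all $\delta<\delta_0$,
$$
\mathcal T_{\rm ind}(\boldsymbol\theta,\delta)\le\mathcal T_{\rm dep}(\boldsymbol\theta,\delta)\le C\,\mathcal T_{\rm ind}(\boldsymbol\theta,\delta).
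$$

The upper bound again uses one threshold, $q=(\theta_k+\theta_{k+1})/2$. Define the gaps $\Delta_i=\theta_i-\theta_{k+1}$ for $i\le k$ and $\Delta_i=\theta_k-\theta_i$ for $i>k$. The *scale* $r_i\ge1$ of item $i$ is the integer with $2^{-r_i-1}<\Delta_i\le2^{-r_i}$. The largest scale is $R=r_k=r_{k+1}$. Set
$$
m_s^+:=|\{i\le k:r_i\ge s\}|,\quad m_s^-:=|\{i>k:r_i\ge s\}|,\quad h:=\sum_i4^{r_i},\quad p_r:=\frac{4^r|\{i:r_i=r\}|}{h}.
$$
For $r\in\mathcal R:=\{r:p_r>0\}$, define
$$
\psi_r^\pm(\alpha):=\max_{1\le s\le r}4^s\log m_s^\mp+4^r\log\frac1{\alpha p_r},\qquad
\Psi(\alpha):=\sum_{i\le k}\psi^+_{r_i}(\alpha)+\sum_{i>k}\psi^-_{r_i}(\alpha).
$$
Let $\epsilon_r:=2^{-r-4}$, so that $|\theta_i-q|>4\epsilon_{r_i}$. An item *passes up at scale* $r\in\mathcal R$ when its sample mean $\bar Y_{i,n}$ is at least $q+2\epsilon_r$ at some $n\ge512\psi_r^+(\alpha)$. It *passes down at scale* $r$ when $\bar Y_{i,n}\le q-2\epsilon_r$ at some $n\ge512\psi_r^-(\alpha)$.

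> **Algorithm 2: Threshold trial at level $\alpha$**
> 1. **Classify.** Sample each item until it first passes, up or down. Let $S$ be the set of items that passed up. Abort if $|S|\ne k$.
> 2. **Audit $S$.** For $s=1,\ldots,R$: while more than $2m^+_{s+1}$ items of $S$ have not passed up at any scale $r\le s$, sample each such item once.
> 3. **Audit $S^c$.** Do the same with "down" and $m^-_{s+1}$.
> 4. **Return** $S$.

For independent items and $k=1$, Aronow et al. (2026) also use a fixed threshold and the weights $p_r$. The audits let us handle general $k$ under dependence. If the actual instance has many more items near $q$ than $\boldsymbol\theta$ does, passing an audit requires *most* of them to mislead. Markov's inequality makes this unlikely under any coupling. Otherwise, a union bound over the nearby items is affordable.

**Lemma 4 (Guarantees for one trial).** Let $\alpha\le1/16$. Under any coupling:

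(i) at every admissible mean vector, the trial returns a wrong set with probability at most $16\alpha$;

(ii) at every relabeling of $\boldsymbol\theta$, it fails to return within $z$ samples with probability at most $16\alpha+C\Psi(\alpha)^2/z^2$, where $C$ is universal.

Repeating the trial gives $\mathcal T_{\rm dep}\le C\Psi(\delta)$. The matching bound under independence follows from existing results and techniques.

**Lemma 5 (Benchmark under independence).** In the setting of Theorem 3, $\Psi(\delta)\le C\,\mathcal T_{\rm ind}(\boldsymbol\theta,\delta)$.

## 6. Discussion

Comparing every item with one threshold is optimal when evidence cannot be added across items, and GR's factor of two is the most that independence can save as $\delta\to0$.

The lower bound allows dependence between different positions of two streams, so it does not cover common random numbers with known synchronization. Theorem 2 concerns the threshold $q^\dagger(t)$ and batches of size one. The procedure in Theorem 3 is tuned to the instance, and we leave open how closely a single robust procedure can match $\Psi$ on all instances.

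## Appendix A. Proofs for §3

**Proof of Lemma 1.** We use the standard completion of a subprobability measure to prescribed marginals. Let $Q_i$ be the law of $n_i$ i.i.d. observations at $x_i$. On the product of these sample spaces, define
$$
\nu:=\lambda^{-1}\,\mathbb P\big(\,\cdot\,\cap\{\max_i\Lambda_i\le\lambda\}\big),
$$
with total mass $m<1$. Its $i$th marginal satisfies
$$
\nu_i(B)\le\lambda^{-1}\int_B\Lambda_i\mathbf 1\{\Lambda_i\le\lambda\}\,dQ_i\le Q_i(B).
$$
Hence $\nu+(1-m)^{1-I}\bigotimes_i(Q_i-\nu_i)$ is a probability measure that has marginals $Q_i$ and dominates $\nu$. Extend each stream by independent observations at $x_i$ to obtain $\mathbb Q$. Integrating over the seed proves the claim. ∎

**Proof of Lemma 2.** The vector $w_i=1/d_i(\theta_i,q^\dagger)$ is feasible, because $x_j>x_i$ with $i\le k<j$ implies $x_i\le q^\dagger$ or $x_j\ge q^\dagger$.

Conversely, let $\boldsymbol w$ be feasible. The set $J_i:=\{y\in\mathcal J:w_id_i(\theta_i,y)<1\}$ is an open interval containing $\theta_i$, and $\prod_iJ_i$ is disjoint from $\operatorname{Alt}$. Therefore
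$$
q:=\max_{j>k}\sup J_j\le\min_{i\le k}\inf J_i .
$$
This $q$ lies in $(\theta_{k+1},\theta_k)$ and in no $J_i$. Thus $\sum_iw_i\ge H(q)\ge H^\dagger$. ∎

**Proof of Theorem 1.** Choose $\zeta>0$ with $h+I\zeta<H^\dagger$. Let $\mathcal W$ be the finite set of $\boldsymbol w\in\{\zeta,2\zeta,\ldots\}^I$ with $\sum_iw_i\le h+I\zeta$. For $\boldsymbol w\in\mathcal W$, put $n_i=\lfloor w_iL\rfloor$ and
$$
E_{\boldsymbol w}:=\{\tau<\infty,\ \widehat S=\{1,\ldots,k\},\ N_i\le n_i\text{ for all }i\}.
$$
Rounding each $N_i/L$ up to the grid gives $\mathbb P_\delta(\tau\le hL)\le\delta+\sum_{\boldsymbol w\in\mathcal W}\mathbb P_\delta(E_{\boldsymbol w})$.

Fix $\boldsymbol w\in\mathcal W$. By Lemma 2, it is infeasible in (3). Hence there are $\boldsymbol x\in\operatorname{Alt}$ and $\rho<1$ with $\max_iw_id_i(\theta_i,x_i)<\rho$. These conditions are open, so we may take $\boldsymbol x$ admissible. The event $E_{\boldsymbol w}$ implies an error at $\boldsymbol x$, and it is determined by the seed and the first $n_i$ observations of each item. Lemma 1 with $\lambda=e^{\rho L}$ gives
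$$
\mathbb P_\delta(E_{\boldsymbol w})\le\delta^{1-\rho}+\sum_i\mathbb P_\delta(\log\Lambda_i>\rho L).
$$
The law of $\Lambda_i$ does not depend on the coupling, and $L^{-1}\log\Lambda_i\to w_id_i(\theta_i,x_i)<\rho$ in probability. The right-hand side therefore tends to zero. ∎

**Proof of Proposition 1.** In case (i), the error probability is at most $\delta/\varepsilon$ under every coupling, so Theorem 1 applies.

In case (ii), it again suffices to show $\mathbb P^\otimes_{\boldsymbol\theta}(E_{\boldsymbol w})\to0$. Let $\sigma_\ell^2$ be the variances and put $\rho_\ell=\sigma_\ell\sqrt{2/w_\ell}$. Infeasibility of $\boldsymbol w$ gives a pair $i\le k<j$ and $a\in(0,1)$ such that
$$
x_i:=\theta_i-a\rho_i<x_j:=\theta_j+a\rho_j .
$$
Set $x_\ell=\theta_\ell$ for the other items, and choose $r\in(0,1)$ with $2a^2<1+r$.

Let $Z_\ell=\sqrt{n_\ell}(\bar Y_{\ell,n_\ell}-x_\ell)/\sigma_\ell$. Under $\mathbb P^\otimes_{\boldsymbol x}$, the $Z_\ell$ are independent standard normals. They are also independent of the residuals $Y_{\ell,m}-\bar Y_{\ell,n_\ell}$, $m\le n_\ell$, and of all later observations. Obtain $\mathbb Q$ by changing only the correlation of $(Z_i,Z_j)$ to $-r$. Then $\mathbb Q\in\mathcal C(\boldsymbol x)$ is jointly Gaussian. Its nonzero correlations between distinct observations equal $-r/\sqrt{n_in_j}$, which tends to zero.

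Let $\Lambda$ be the likelihood ratio of $\mathbb P^\otimes_{\boldsymbol\theta}$ to $\mathbb Q$ on the first $n_\ell$ observations of each item. The residuals have the same law under both measures. Under $\mathbb P^\otimes_{\boldsymbol\theta}$, we have $(Z_i,Z_j)/\sqrt{2L}\to(a,-a)$ in probability, so
$$
\frac{\log\Lambda}L=\frac{Z_i^2+2rZ_iZ_j+Z_j^2}{2(1-r^2)L}+\sum_{\ell\ne i,j}\frac{Z_\ell^2}{2L}+o_P(1)\longrightarrow\frac{2a^2}{1+r}<1 .
$$
The limit is continuous in $\boldsymbol x$. We may therefore perturb $\boldsymbol x$ within $\operatorname{Alt}$ to be admissible while keeping the limit below some $\rho<1$. Then $\mathbb P^\otimes_{\boldsymbol\theta}(E_{\boldsymbol w})\le e^{\rho L}\delta+o(1)\to0$. ∎

## Appendix B. Proofs for §4

**Proof of Lemma 3.** Drop the subscript $i$. Let $\ell(u)=\mathbb E[(q-\mu-u(\vartheta-\mu))^+]$, so that $D=\ell(1)-\ell(c)$. With $z=\mu+(q-\mu)/u$,
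$$
\ell'(u)=\mathbb E[(\mu-\vartheta)\mathbf 1\{\vartheta<z\}].
$$
The posterior density $\pi$ of the natural parameter satisfies $\pi'(\eta)=\beta(\mu-A'(\eta))\pi(\eta)$. It vanishes at both ends of its domain because the family is regular. Since $\vartheta=A'(\eta)$, integration gives $\ell'(u)=f(z)/\beta$ for $z\in\mathcal J$. For $z\notin\mathcal J$, both sides are zero. ∎

**Proof of Theorem 2.** The ratio $f_{i,0}(\theta_i)/f_{i,n}(\theta_i)$ is the prior-averaged likelihood divided by the likelihood at $\theta_i$. It is a nonnegative mean-one martingale in the filtration of stream $i$. By Ville's inequality,
$$
\mathbb P\Big(\sup_n\frac{f_{i,0}(\theta_i)}{f_{i,n}(\theta_i)}\ge v\Big)\le\frac1v .\tag{5}
$$
Thus, under any coupling, with probability at least $1-\delta$ every interval contains its true mean at every sample size. On this event no error occurs. The sample size bound below gives almost-sure stopping. Since $\boldsymbol\theta$ is arbitrary, the procedure is $\delta$-robust.

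In the rest of the proof, $C$ denotes constants that do not depend on $\delta$, the coupling, or the sample path.

*Step 1: Bounds on the index.* Choose $0<\gamma\le(\theta_k-\theta_{k+1})/2$ such that $K:=[\theta_I-2\gamma,\theta_1+2\gamma]\subset\mathcal J$. For $r>0$, let $q_{i,r}$ be the point at distance $r$ from $q$ on the side away from $\mu_i$. Either side may be used if $q=\mu_i$.

We have $1/(2(\beta+1))\le1-c_i\le1/(\beta+1)$, and $f_i$ decreases away from $\mu_i$. The argument of $f_i$ in Lemma 3 lies between $q$ and $q_{i,r}$ whenever $1-u\le r/(r+|q-\mu_i|)$. Hence
$$
\frac1\beta\min\Big\{\frac1{2(\beta+1)},\ \frac r{r+|q-\mu_i|}\Big\}f_i(q_{i,r})\ \le\ D_i\ \le\ \frac{f_i(q)}{\beta^2}.\tag{6}
$$
By (4), $1/f_i(\mu_i)$ is the integral of $e^{-\beta d_i(\mu_i,\cdot)}$ over the natural parameter. Uniformly for $\mu_i\in K$, the divergence is comparable to a quadratic near its minimum and, by convexity, grows at least linearly beyond. Since $\beta\ge b_i$,
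$$
\sqrt\beta/C\le f_i(\mu_i)\le C\sqrt\beta\qquad\text{when }\mu_i\in K.\tag{7}
$$

*Step 2: Three random constants.* Fix $\varepsilon\in(0,\gamma/2)$, to be chosen in Step 4. Let $M$ be the least $m\ge1$ such that $|\mu_{i,n}-\theta_i|\le\varepsilon$ for all $i$ and all $n\ge m$. Define also
$$
U:=1+\max_i\sup_n|\mu_{i,n}|,\qquad V:=1+\max_i\sup_n\frac1{f_{i,n}(\theta_i)}.
$$
Chernoff's bound shows that $M$ has all moments. Doob's inequality for the reverse martingale of sample means shows the same for $U$. By (5), $\mathbb E[V^p]<\infty$ for $p<1$. Each variable is a maximum of single-stream quantities, so these bounds are uniform over couplings. Hölder's inequality gives
$$
\sup_{\mathbb P\in\mathcal C(\boldsymbol\theta)}\mathbb E_{\mathbb P}[\overline M]<\infty,\qquad\overline M:=(M^2U^2V)^{2/3}.\tag{8}
$$

*Step 3: No item is neglected for long.* Call item $i$ *settled* if $N_i\ge M$. We claim that if TEAk samples a settled item $i$ while some item is unsettled, then $N_i\le C\overline M$.

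Choose $r\in(0,\gamma/2]$ so small that, for every item $a$ and all $x,y,z\in K$,
$$
|x-y|\le2r\ \text{ and }\ |x-z|\ge\gamma/2\quad\Longrightarrow\quad d_a(x,y)\le d_a(x,z).\tag{9}
$$
Since $q$ lies between two posterior means, $|q-\mu_a|\le2U$. By (6), every unsettled item $a$ satisfies
$$
D_a\ge f_a(q_{a,r})/(CM^2U).\tag{10}
$$
Assume $q\le(\theta_k+\theta_{k+1})/2$, so that $\theta_a\ge q+\gamma$ for all $a\le k$. The opposite case is the mirror image, with top and bottom items exchanged.

*Case 1: either $q<\theta_I-\gamma$, or some $a\le k$ has $\mu_a\le q+r$.* If $q<\theta_I-\gamma$, take $a$ to be any item with $\mu_a\le q$. In both situations, $\theta_a\ge q+\gamma$ and $\theta_a-\mu_a\ge\gamma/2$, so $a$ is unsettled.

If $\mu_a\le q$, then $q_{a,r}=q+r$ lies between $\mu_a$ and $\theta_a$. Otherwise $q\ge\theta_I-\gamma$, and (9) applies to $(\mu_a,q-r,\theta_a)$. Either way, $f_a(q_{a,r})\ge f_a(\theta_a)\ge1/V$. By (6), (7), and (10),
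$$
CN_i^{-3/2}\ge D_i\ge D_a\ge1/(CM^2UV),
$$
so $N_i\le C\overline M$.

*Case 2: $q\ge\theta_I-\gamma$, and $\mu_a>q+r$ for all $a\le k$.* Since $q\ge\mu_{[k+1]}$, all other posterior means are at most $q$. The point $q+r/2\in K$ is thus a candidate threshold at distance at least $r/2$ from every posterior mean. By monotonicity and compactness, $d_\ell(\mu_\ell,q+r/2)\ge1/C$ for every $\ell$. Because $q$ is the minimizing threshold,
$$
\frac1{d_i(\mu_i,q)}\le\sum_\ell\frac1{d_\ell(\mu_\ell,q+r/2)}\le C .
$$
Thus $D_i\le Ce^{-N_i/C}$ by (4), (6), and (7).

Now take any unsettled item $a$. Up to a term constant in $x$, $\log f_a(x)$ equals $\beta\{\mu_a\eta_a(x)-A_a(\eta_a(x))\}$. Both $q_{a,r}$ and $\theta_a$ lie in $K$, so $f_a(q_{a,r})\ge e^{-CMU}/V$. Then $D_i\ge D_a$ and (10) give $N_i\le C(MU+\log V)\le C\overline M$.

This proves the claim. Since $M\le\overline M$, all items are settled after at most $C\overline M$ samples in total.

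*Step 4: Balanced sampling.* Fix $\kappa\in(0,1)$ and write $d_i^\dagger=d_i(\theta_i,q^\dagger)$. The objective in (2) is jointly continuous in the means and the threshold, diverges at the ends of the gap, and has a unique minimizer. The minimizer is therefore continuous at $\boldsymbol\theta$.

Hence we can choose $\varepsilon$ and $r'>0$ so that two things hold whenever all items are settled. First, $q$ separates $\mu_1,\ldots,\mu_k$ from the other means. Second, both $d_i(\mu_i,q)$ and $d_i(\mu_i,q_{i,r'})$ lie within $\kappa d_i^\dagger/2$ of $d_i^\dagger$. Then (4), (6), and (7) give
$$
D_i\ge e^{-(1+\kappa)N_id_i^\dagger}/C,\qquad\max\{D_i,f_i(q)\}\le Ce^{-(1-\kappa)N_id_i^\dagger}.\tag{11}
$$

Suppose all items are settled and the procedure has not stopped. Then some item $j$ has $q\in\mathrm{CI}_j$ or $\mu_j\notin\mathrm{CI}_j$. In the first case, $f_j(q)\ge\delta/C$. In the second, $f_j(\mu_j)\le C$, so $N_j\le C$ by (7). In both cases, $(1-\kappa)N_jd_j^\dagger\le L+C$. The sampled item $i$ has $D_i\ge D_j$, so (11) gives
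$$
N_i\le\frac{1+\kappa}{(1-\kappa)^2}\,\frac L{d_i^\dagger}+C .
$$
Summing over items and adding the samples from Step 3,
$$
\tau\le\frac{1+\kappa}{(1-\kappa)^2}H^\dagger L+C\overline M .
$$
Taking $\kappa$ small and applying (8) proves the theorem. ∎

**Proof of Corollary 1.** The first claim in (i) combines Theorems 1 and 2.

Let $\boldsymbol w$ be feasible in (1), and let $x_j>x_i$ for some $i\le k<j$. Resetting the other coordinates to those of $\boldsymbol\theta$ shows that $w_id_i(\theta_i,x_i)+w_jd_j(\theta_j,x_j)\ge1$. Thus $2\boldsymbol w$ is feasible in (3), and $H^\dagger\le2T^*$.

For strictness, take $w_i=1/d_i^\dagger$ and a small $s>0$. If $x_i\le q^\dagger-s$ or $x_j\ge q^\dagger+s$, one of the two terms exceeds $1$ by a fixed margin. Otherwise both coordinates are within $s$ of $q^\dagger$, and both terms exceed $3/4$. A strictly smaller multiple of $\boldsymbol w$ is therefore feasible in (1).

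For (ii), suppose the worst-case error is at most $\delta^\kappa$ along a sequence $\delta\to0$, for some $\kappa>0$. Proposition 1 at level $\delta^\kappa$ gives $T^*\ge\kappa H^\dagger$. ∎

## Appendix C. Proofs for §5

In this appendix, $C$ denotes universal constants. For a stream with mean $x$ and any $n_0,y>0$, Ville's inequality gives
$$
\mathbb P(\bar Y_n-x\ge y\text{ for some }n\ge n_0)\le e^{-n_0y^2/2},\tag{12}
$$
and likewise for downward deviations. Note that $512\,\epsilon_s^2/2=4^{-s}$.

**Proof of Lemma 4(i).** Suppose the trial returns $S\ne S_k(\boldsymbol x)$. There are $a\in S_k(\boldsymbol x)\setminus S$ and $a'\in S\setminus S_k(\boldsymbol x)$ with $x_a>x_{a'}$, so $x_a\ge q$ or $x_{a'}\le q$. Define
$$
G_0:=\{a\in S_k(\boldsymbol x):x_a\ge q\},\qquad G_s:=\{a\in G_0:x_a-q<\epsilon_s\},\quad s=1,\ldots,R .
$$
By symmetry, it suffices to bound by $8\alpha$ the probability that the trial returns and some member of $G_0$ passes down. The sets $G_s$ are not random, and we distinguish two cases.

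*Case 1: $|G_s|>4m^+_{s+1}$ for some $1\le s\le R$.* Call item $a$ *erratic* if $|\bar Y_{a,n}-x_a|\ge\epsilon_r$ for some $r\in\mathcal R$ and some $n\ge512\cdot4^r\log(1/(\alpha p_r))$. By (12), this has probability at most $2\sum_r\alpha p_r=2\alpha$.

A member of $G_s$ that is not erratic never passes down, so it is placed in $S$. It also never passes up at a scale $r\le s$, since that needs a deviation of at least $2\epsilon_r-\epsilon_s\ge\epsilon_r$. Stage $s$ of the audit can thus end only if at most $2m^+_{s+1}$ members of $G_s$ are not erratic. More than half of $G_s$ must then be erratic. By Markov's inequality, this has probability at most $4\alpha$.

*Case 2: $|G_s|\le4m^+_{s+1}$ for all $1\le s\le R$.* The same bound holds for $s=0$, because $m_1^+=k$. Fix $r\in\mathcal R$, and partition $G_0$ into $G_{r-1}$ and the sets $G_{s-1}\setminus G_s$ for $1\le s<r$. To pass down at scale $r$, a member of $G_{s-1}\setminus G_s$ must deviate by at least $\epsilon_s$, and a member of $G_{r-1}$ by at least $\epsilon_r$. By (12), the probability that any of them ever does so is at most
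$$
\sum_{s=1}^r4m_s^+\exp\{-4^{-s}\psi_r^-(\alpha)\}\le4\sum_{s=1}^r(\alpha p_r)^{4^{r-s}}\le8\alpha p_r .
$$
Summing over $r$ gives $8\alpha$. ∎

**Proof of Lemma 4(ii).** At $\boldsymbol x=\boldsymbol\theta$, every member of $G_s$ has $r_i>s$, so Case 2 applies on both sides of $q$. Hence, with probability at least $1-16\alpha$, no item ever passes on the wrong side.

Let $T_i$ be the first sample size at which stream $i$ passes on its correct side at scale $r_i$. Write $\psi_i$ for the term of $\Psi(\alpha)$ belonging to item $i$. For $n\ge512\psi_i$, we have $\mathbb P(T_i>n)\le e^{-2n\epsilon_{r_i}^2}$. Since $\psi_i\ge4^{r_i}$, it follows that $\|T_i\|_2\le C\psi_i$. Minkowski's inequality gives $\|\sum_iT_i\|_2\le C\Psi(\alpha)$ under any coupling.

Suppose no item passes on the wrong side. Then $S$ is correct. Call a sample of item $i$ *useful* if it is among that item's first $T_i$ samples. All samples in step 1 are useful. Each sweep at stage $s$ of an audit samples more than $2m^\pm_{s+1}$ items, of which at most $m^\pm_{s+1}$ have $r_i>s$. The others have not yet passed at their own scale, so their samples are useful.

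At least half of all samples are therefore useful, and the trial returns within $2\sum_iT_i$ samples. Markov's inequality for the second moment finishes the proof. The argument does not depend on the labeling. ∎

**Proof of Lemma 5.** Let $\operatorname{Ent}:=\sum_{r\in\mathcal R}p_r\log(1/p_r)$. Chen et al. (2017, Theorem 1.1) prove that, for unit-variance Gaussian items with means in $[0,1/2]$ and $\delta$ below a universal constant,
$$
C\,\mathcal T_{\rm ind}\ \ge\ h\log\frac1\delta+\sum_{i\le k}\max_{s\le r_i}4^s\log m_s^-+\sum_{i>k}\max_{s\le r_i}4^s\log m_s^+ .\tag{13}
$$
See also Simchowitz et al. (2017, Proposition 3). The right-hand side equals $\Psi(\delta)-h\operatorname{Ent}$. It remains to bound $h\operatorname{Ent}$, for which we adapt the two-item change of means that Aronow et al. (2026) use for $k=1$.

Take $\delta\le1/16$ and a $\delta$-correct procedure with finite average sample size. By first relabeling the items at random, we may assume that the expected number $u_i$ of samples of each item does not depend on the labeling. All streams below are independent.

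For each scale $r$ containing a bottom item, let $j_r$ be such an item with the least $u_j$, and put $t_r=4^{-r}u_{j_r}$. Fix one such scale $s$ and write $j=j_s$. Let $\boldsymbol x$ be $\boldsymbol\theta$ with coordinate $j$ replaced by $q$. For each such scale $r\ge s$, let $\boldsymbol\theta^r$ be $\boldsymbol\theta$ with coordinates $j$ and $j_r$ exchanged, and let
$$
E_r:=\{4^r/16\le N_j\le8\cdot4^rt_r\}.
$$

We first show that $\mathbb P_{\boldsymbol\theta^r}(E_r)\ge1/2$. The upper limit fails with probability at most $1/8$ by Markov's inequality. For the lower limit, consider
$$
F:=\{\tau<\infty,\ N_j<4^r/16,\ j\notin\widehat S\}.
$$
Raising coordinate $j$ of $\boldsymbol\theta^r$ by $2^{1-r}$ puts it above $\theta_k$, after which $F$ has probability at most $\delta$. If the new vector has a tie at the boundary, this follows by continuity from nearby admissible vectors, on each event $\{\tau\le n\}$.

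The event $F$ depends on at most $4^r/16$ observations of stream $j$. By Pinsker's inequality, the change of mean alters its probability by at most $1/4$. The lower limit thus fails under $\boldsymbol\theta^r$ with probability at most $2\delta+1/4\le3/8$.

Next, the standard change-of-measure inequality (Kaufmann et al. 2016, Lemma 1) gives
$$
\mathrm{kl}\big(\mathbb P_{\boldsymbol\theta^r}(E_r),\mathbb P_{\boldsymbol x}(E_r)\big)\le\tfrac12\sum_i\mathbb E_{\boldsymbol\theta^r}[N_i](\theta_i^r-x_i)^2\le\tfrac12(t_r+t_s),
$$
where $\mathrm{kl}$ is the Bernoulli divergence. Since $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$, we obtain $\mathbb P_{\boldsymbol x}(E_r)\ge e^{-t_r-t_s}/4$. On every sample path,
$$
\sum_{r\ge s}\frac{\mathbf 1_{E_r}}{t_r}\le\sum_{r:\,4^r\le16N_j}\frac{8\cdot4^r}{N_j}\le C .
$$
Put $y_r=e^{-2t_r}$ and $\sigma_s=\sum_{r\ge s}y_r$. Taking expectations under $\boldsymbol x$ and using $t_r\le e^{t_r}$ gives $y_s\sigma_s\le C$. This holds for every $s$, so
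$$
\sum_se^{-6t_s}=\sum_sy_s^3\le\sum_sy_s\min\{1,C^2/\sigma_s^2\}\le\int_0^\infty\min\{1,C^2/z^2\}\,dz=2C .
$$

The same bound holds for the top items by symmetry. Write $t_r^\pm$ for the values on the two sides, and split $p_r=p_r^++p_r^-$ accordingly. Gibbs' inequality gives
$$
\frac{6\,\mathbb E[\tau]}h\ge6\sum_{r,\pm}p_r^\pm t_r^\pm\ge\sum_{r,\pm}p_r^\pm\log\frac1{p_r^\pm}-C\ge\operatorname{Ent}-C .
$$
Since $h\le C\,\mathcal T_{\rm ind}$ by (13), we conclude that $h\operatorname{Ent}\le C\,\mathcal T_{\rm ind}$. ∎

**Proof of Theorem 3.** The first inequality holds because every $\delta$-robust procedure is $\delta$-correct.

For the second, run trials $\ell=1,2,\ldots$ at levels $\alpha_\ell=\delta4^{-\ell}/16$. Each trial reads the streams from their beginning, reusing stored observations, and is aborted after $2^\ell\Psi(\delta)$ reads. By Lemma 4(i), some trial returns a wrong set with probability at most $\delta/3$.

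We have $\Psi(\alpha_\ell)=\Psi(\delta)+h\log(16\cdot4^\ell)\le C\ell\,\Psi(\delta)$. By Lemma 4(ii), at any relabeling of $\boldsymbol\theta$ and under any coupling, trial $\ell$ fails to return with probability at most $C\ell^24^{-\ell}$. Trial $\ell+1$ starts only on this event. The expected number of reads is therefore at most
$$
2\Psi(\delta)+\sum_{\ell\ge1}2^{\ell+1}\Psi(\delta)\,C\ell^24^{-\ell}\le C\Psi(\delta).
$$

Finally, alternate these reads with those of Algorithm 1 at level $\delta/2$, and return the first answer. Each component is a function of the streams alone, so sharing observations affects neither guarantee. The combined procedure stops almost surely at every admissible mean vector, errs with probability at most $\delta$, and uses at most twice as many reads. Hence $\mathcal T_{\rm dep}\le C\Psi(\delta)$, and Lemma 5 completes the proof. ∎
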